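# A Sharp Threshold for Individual Fairness in the Quality-Based Model of Social Media Influencers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The audience of a content creator (CC) depends both on the quality of their work and on the exposure that a recommender system gives them. In a model with $n$ CCs and $m$ users who agree on quality, Ionescu, Pagan and Hannák proved that exploratory recommendations are eventually fair to the best CC. We determine when they are fair to all CCs at once. Suppose that a CC with $a$ followers is recommended with probability proportional to $(1+a)^\alpha$, where $0\le\alpha<\infty$. For fixed $\alpha$, $n\to\infty$ and $m\ge n\log^2 n$, the probability of a fair outcome jumps from $0$ to $1$ at $m=c(\alpha)\,n^3\log n$. The constant is given by an explicit recursion. It equals $4$ exactly when $\alpha\le\alpha_*\approx0.894$, it is larger beyond this point, and it is asymptotic to $4\alpha^2$. For fixed $n\ge4$ and $m\to\infty$, the probability of a fair outcome tends to $1$ if and only if $\alpha=o(\sqrt m)$.

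## 1 Introduction

On platforms built around user-generated content, followers translate into income. A basic requirement on such a platform is that a better content creator (CC) should not end up with a smaller audience than a worse one. Whether this happens depends on the recommender system (RS), since an RS that favours popular CCs can amplify accidents of the first few rounds.

Ionescu, Pagan and Hannák [1] studied this question in the quality-based model of Pagan et al. [2], with $n$ CCs and $m$ users. They showed that recommending only the most followed CCs (ExtremePA) gives a fair outcome with probability tending to $1/n!$ as $m\to\infty$. They also showed that uniform random (UR) and preferential attachment (PA) recommendations always end in a state that is fair to the best CC. In their simulations, CCs of intermediate quality were often treated unfairly under both of these RSs.

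Two questions remain. First, can an exploratory RS be fair to all CCs simultaneously, and how many users does that take? Second, how much popularity bias can be tolerated between UR and ExtremePA?

We answer both for recommendation weights $(1+\text{followers})^\alpha$ with $0\le\alpha<\infty$, starting from the empty network.

- **(a) A guarantee for all CCs.** For all $n$, $m$ and $\alpha$, the network is fair from round two onwards, except with probability at most $7n\exp\big(-m/(30000(1+\alpha)^2n^3)\big)$ (Theorem 1). For fixed $n\ge4$, the outcome is fair with probability tending to one exactly when $\alpha=o(\sqrt m)$ (Corollary 1).
- **(b) A sharp threshold.** Our main result is that, for fixed $\alpha$, $n\to\infty$ and $m\ge n\log^2n$, ex-post fairness has a sharp threshold at $m=c(\alpha)n^3\log n$ (Theorem 3).
- **(c) The cost of popularity bias.** We have $c(\alpha)=4$ for $\alpha\le\alpha_*\approx0.894$ and $c(\alpha)>4$ otherwise. PA satisfies $4<c(1)\le4.2$, and $c(\alpha)\sim4\alpha^2$ as $\alpha\to\infty$ (Theorem 2).

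## 2 Related Work

*Networks.* Pagan et al. [2] introduced the following rule used here and derived Zipf's law for the expected numbers of followers. The persistence of an early lead has been studied in balls-in-bins processes with feedback [3], including processes with batched arrivals [4]. In those processes every ball is accepted, whereas our users become more selective over time. We borrow two classical techniques. One is Sellke's construction from epidemic theory [5], used in Lemma 1. The other is the expansion of a Markov process around its deterministic limit, in the spirit of Kurtz [6], used in Lemma 3.

*Fairness.* Our definition of ex-post fairness is that of [1]. The family of RSs indexed by $\alpha$ comes from its journal extension [7], which also considers negative exponents and uses simulations to estimate the chance that each CC is treated fairly. To our knowledge, the number of users needed for a fully fair outcome has not previously been determined for any finite exponent.

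*Recommender Systems.* Jaoua et al. [8] replace the first two rounds by a coordinated design in which every ordered pair of CCs is shown to $k$ users. With only $m=kn(n-1)$ users, the network is then fair at time two. For subsequent PA recommendations, they give a one-step result in expectation and simulations. The two-round computation in our Theorem 1 is a random counterpart of theirs. Our theorems concern the unmodified process up to absorption, and our method also gives a guarantee at all later times for their design (Corollary 2).

## 3 Model

There are $m$ users and $n\ge2$ creators $CC_1,\dots,CC_n$, listed in strictly decreasing order of quality. The network is empty at time $0$. We write $a_i^t$ for the number of followers of $CC_i$ at time $t$. Step $t$ leads from time $t$ to time $t+1$.

### 3.1 Recommendation Function

Let $\alpha\in[0,\infty)$. In step $t$, each user is independently shown one creator, who is $CC_i$ with probability
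$$p_i^t=\frac{(1+a_i^t)^\alpha}{\sum_j(1+a_j^t)^\alpha}.$$
The user follows this creator if and only if the creator is better than all of the user's current followees. UR is the case $\alpha=0$ and PA is the case $\alpha=1$. The limit of these probabilities as $\alpha\to\infty$ is ExtremePA.

Since $p_1^t\ge 1/(n(m+1)^\alpha)$, almost surely every user eventually follows $CC_1$. The process is then absorbed, and we call its final state the *outcome*.

### 3.2 Metrics of Interest

A network is *fair* if $a_1\ge\dots\ge a_n$, and *strictly fair* if all these inequalities are strict. Our positive results give strict fairness and our negative results exclude fairness, so each holds under either definition.

The quantities to control are the *gaps* $D_i^t=a_i^t-a_{i+1}^t$ for $i<n$. Let $b_u^t$ be the index of the best followee of user $u$, with $b_u^0=n+1$. Put
$$Q_i^t=|\{u:b_u^t>i\}|,\qquad N_i^t=|\{u:b_u^t=i\}|,\qquad P_i^t=p_1^t+\dots+p_i^t .$$

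In step $t$, let $K_i^t$ count the users with $b_u^t>i+1$ who are shown $CC_i$ or $CC_{i+1}$, and let $X_i^t$ count those among them who are shown $CC_i$. Let $Y_i^t$ count the users with $b_u^t=i+1$ who are shown $CC_i$. Given the past and $K_i^t$, we have $X_i^t\sim\mathrm{Bin}(K_i^t,s_i^t)$, where $s_i^t=p_i^t/(p_i^t+p_{i+1}^t)$. With $\xi_i^t=2(X_i^t-K_i^ts_i^t)$,
$$D_i^{t+1}-D_i^t=(2s_i^t-1)K_i^t+Y_i^t+\xi_i^t. \tag{1}$$
The first term is popularity feedback. It is zero or has the sign of $D_i^t$. The second term is the advantage of higher quality, and the third is noise.

## 4 Results

Subsection 4.1 proves a guarantee for platforms of any size. Subsection 4.2 defines and evaluates $c(\alpha)$. Subsection 4.3 shows that this constant locates the threshold.

Logarithms are natural, and "w.h.p." means with probability tending to one. We use standard concentration inequalities [9]. If $S$ is binomial with mean at most $\mu$, then
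$$\mathbb P(|S-\mathbb ES|\ge z)\le2e^{-z^2/(2\mu+z)}. \tag{2}$$
By Hoeffding's lemma, the conditional mean of $e^{\lambda\xi_i^t}$ given the past and $K_i^t$ is at most $e^{\lambda^2K_i^t/2}$. The maximal inequality for the resulting exponential supermartingale gives, for deterministic real weights $w_k$ and $z,v>0$,
$$\mathbb P\Big(\exists t:\ \sum_{k\le t}w_k\xi_i^k\ge z\ \text{ and }\ \sum_{k\le t}w_k^2K_i^k\le v\Big)\le e^{-z^2/(2v)}. \tag{3}$$

### 4.1 Fairness for All Content Creators

*Summary.* Lemma 1 shows that a correctly ordered pair of CCs is unlikely ever to change order. Theorem 1 applies it at time two. Corollary 1 identifies how much popularity bias a fixed set of CCs can bear, and Corollary 2 treats the design of [8].

*Take-away.* With enough users, any finite exponent is likely to be fair to everybody. Fairness then begins after two rounds, however long absorption takes.

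**Lemma 1.** *Let $i<n$, $d>0$ and $\theta\in(0,1]$. Start the process at time $t_0$ from any state with $D_i^{t_0}\ge d$ and $N_{i+1}^{t_0}\ge\theta Q_{i+1}^{t_0}$. Then*
$$\mathbb P(D_i^t\le0\text{ for some }t\ge t_0)\le3e^{-\theta d/32}.$$

*Proof.* Write $D^t,N^t,Q^t$ for $D_i^t,N_{i+1}^t,Q_{i+1}^t$. The gap loses a unit only when $CC_{i+1}$ gains a follower, so after time $t$ it can lose at most $Q^t$. Let $\mathcal A$ and $\mathcal B$ be the sets of users counted by $Q^{t_0}$ and $N^{t_0}$. We may assume $|\mathcal A|>d/2$.

We first control $N^t/Q^t$. Give the users in $\mathcal A\cup\mathcal B$ independent uniform marks $U_u\in(0,1)$. Call such a user *alive* until they are shown one of $CC_1,\dots,CC_i$. Set $\pi_{t_0}=1$ and $\pi_{t+1}=\pi_t(1-P_i^t)$. In step $t$, show an alive user one of $CC_1,\dots,CC_i$ exactly when $U_u\ge\pi_{t+1}$. Make all remaining choices with fresh randomness, according to their conditional laws.

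By induction, the alive users at time $t$ are those with $U_u<\pi_t$. Given all recommendations so far, their marks are independent and uniform on $(0,\pi_t)$. The construction therefore has the correct law.

Let $A(\pi)$ and $B(\pi)$ count the marks below $\pi$ in $\mathcal A$ and $\mathcal B$. Then $Q^t\le A(\pi_t)$ and $N^t\ge B(\pi_t)$. As $\pi$ decreases from $1$ to $\pi_*=d/(4|\mathcal A|)$, both $A(\pi)/\pi$ and $B(\pi)/\pi$ are martingales. Doob's inequality, applied to their exponentials, makes the Chernoff bounds at $\pi_*$ uniform over this interval. Hence
$$A(\pi)\le2|\mathcal A|\pi\quad\text{and}\quad B(\pi)\ge|\mathcal B|\pi/2\qquad\text{for all }\pi\in[\pi_*,1],$$
except with probability at most $e^{-|\mathcal A|\pi_*/3}+e^{-|\mathcal B|\pi_*/8}\le2e^{-\theta d/32}$. When these bounds hold, every $t\ge t_0$ satisfies
$$N^t\ge\theta Q^t/4\quad\text{or}\quad Q^t\le d/2, \tag{4}$$
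according to whether $\pi_t\ge\pi_*$ or not.

Next, let $\lambda=\log(1+\theta/4)\ge\theta/5$. If $D^t\ge0$ and $N^t\ge\theta Q^t/4$, then $p_{i+1}^t\le p_i^t$ and
$$\begin{aligned}\log\mathbb E\big[e^{-\lambda(D^{t+1}-D^t)}\mid\text{past}\big]&\le Q^tp_{i+1}^t(e^\lambda-1)+(Q^t+N^t)p_i^t(e^{-\lambda}-1)\\&\le p_i^t(1-e^{-\lambda})\big[(e^\lambda-1)Q^t-N^t\big]\le0 .\end{aligned}$$
Let $\tau$ be the first time at which $D^t\le d/2$ or $N^t<\theta Q^t/4$. Then $e^{-\lambda D^{t\wedge\tau}}$ is a supermartingale, so
$$\mathbb P(\tau<\infty,\ D^\tau\le d/2)\le e^{-\lambda d/2}\le e^{-\theta d/10}.$$
Outside this event and under (4), either $\tau=\infty$ or $D^\tau>d/2\ge Q^\tau$. In both cases the gap stays positive forever. ∎

**Theorem 1.** *For all $n\ge2$, $m\ge1$ and $\alpha\in[0,\infty)$, the network is strictly fair at every time $t\ge2$ with probability at least*
$$1-7n\exp\Big(-\frac{m}{30000\,(1+\alpha)^2n^3}\Big).$$

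*Proof.* Let $\varphi$ denote the exponential above, and put $h=m/n^2$ and $\gamma=1/(100(1+\alpha)n)$. By (2), except with probability at most $2n\varphi$,
$$|a_j^1-m/n|\le\gamma m/n\le0.01h\qquad\text{for all }j.$$
Assume this holds. The ratio of any two weights is then at most $((1+\gamma)/(1-\gamma))^\alpha\le e^{3\alpha\gamma}$, so $|np_j^1-1|\le0.04/n$. Moreover, $Q_j^1$ is within a factor $1\pm\gamma$ of $m(1-j/n)$.

The gain $a_j^2-a_j^1\sim\mathrm{Bin}(Q_j^1,p_j^1)$ thus has mean within $0.06h$ of $(n-j)h$. By (2) with $\mu=m/n$ and $z=0.03h$, except with further probability at most $2n\varphi$,
$$|a_j^2-a_j^1-(n-j)h|\le0.09h\qquad\text{for all }j.$$
This gives $D_i^2\ge0.8h$ for all $i$. For $j<n$ it also gives $N_j^2\ge a_j^2-a_j^1\ge0.91(n-j)h$, while $Q_j^2\le Q_j^1\le1.01\,n(n-j)h$. Finally, $Q_n^2=0$.

Lemma 1 therefore applies to every pair with $d=h/2$ and $\theta=1/(2n)$. Its failure probabilities sum to at most $3ne^{-m/(128n^3)}\le3n\varphi$. ∎

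**Corollary 1.** *Fix $n\ge4$, let $m\to\infty$, and let $\alpha=\alpha(m)\in[0,\infty)$. The outcome is fair w.h.p. if and only if $\alpha/\sqrt m\to0$.*

*Proof.* Sufficiency follows from Theorem 1. Conversely, suppose $\alpha\ge\lambda\sqrt m$ along a subsequence, with $\lambda>0$. Choose $R\ge4$ with $e^{\lambda R/2}\ge100n$. For large $m$, a lead of $R\sqrt m$ followers gives a weight ratio of at least $(1+R\sqrt m/(m+1))^{\lambda\sqrt m}\ge100n$.

By the multivariate central limit theorem, the following hold together at time $1$ with probability bounded away from zero:

- $CC_1$ leads every other CC by at least $R\sqrt m$;
- $CC_3$ leads $CC_2$ by at least $R\sqrt m$;
- all counts are within $m^{2/3}$ of $m/n$.

In that case $p_1^1\ge0.99$. Also $Q_2^1\le3Q_3^1$, so $Q_2^1p_2^1\le Q_3^1p_3^1$. The increment $D_2^2-D_2^1$ has nonpositive mean and variance at most $m$. By Chebyshev's inequality, $D_2^2<0$ with conditional probability at least $15/16$.

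Moreover, w.h.p. $a_1^2\ge0.9m$ and $a_j^2\le0.3m$ for all $j>1$. The next step then shows $CC_1$ to everybody, except with probability at most $mn2^{-\alpha}\to0$. The process is absorbed with $a_2<a_3$. ∎

**Corollary 2.** *Let $m=kn(n-1)$. Suppose that the first two steps show each ordered pair of distinct CCs to exactly $k$ users, as in [8], and that later steps use any $\alpha\in[0,\infty)$. Then the network is strictly fair at every time $t\ge2$ with probability at least $1-3ne^{-k/(16n)}$.*

*Proof.* Counting pairs gives $a_j^2=k(2n-j-1)$, $N_j^2=2k(n-j)$ and $Q_j^2=k(n-j)(n-j-1)$. Apply Lemma 1 with $d=k$ and $\theta=2/n$. ∎

### 4.2 The Cost of Popularity Bias

*Summary.* We define a deterministic version of the process, in which a CC is described by their relative rank $x=i/n$, and use it to define $c(\alpha)$. Lemma 2 shows that this constant can be approximated using finitely many steps. Theorem 2 evaluates it.

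*Take-away.* The constant will measure the number of users needed for fairness. To leading order, a mild popularity bias costs nothing and PA costs at most five percent more than UR. The cost of a strong bias is quadratic in $\alpha$.

Define functions of $x\in[0,1]$ by $y_0=\nu_0=0$, $q_0=f_0=1$, and
$$y_{t+1}=y_t+q_tf_t,\qquad q_{t+1}=q_t(1-F_t),\qquad \nu_{t+1}=\nu_t(1-F_t)+q_tf_t.$$
Here $F_t(x)=\int_0^xf_t$, and for $t\ge1$ we put $f_t=y_t^\alpha/Z_t$ with $Z_t=\int_0^1y_t^\alpha$. The functions $y,q,\nu,f$ are rescaled versions of $a,Q,N,p$. They are smooth, since $y_t\ge1$ for $t\ge1$. The first values are
$$y_1=\nu_1=f_1=1,\quad q_1=1-x,\quad y_2=2-x,\quad q_2=(1-x)^2,\quad\nu_2=2(1-x).$$

The three terms of (1) lead to an amplification factor $G$, a signal $H$ and a variance $V$:
$$G_t=\prod_{k=1}^{t-1}\Big(1+\frac{\alpha q_kf_k}{y_k}\Big),\qquad H_T=\sum_{t=0}^{T-1}\frac{\nu_tf_t}{G_{t+1}},\qquad V_T=\sum_{t=0}^{T-1}\frac{q_tf_t}{G_{t+1}^2}.$$
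In particular, $G_1=1$ and $G_2=1+\alpha(1-x)$. Write $H,V$ for the infinite sums and set, for $T\ge2$,
$$c(\alpha)=4\sup_{0<x\le1}\frac{V(x)}{H(x)^2},\qquad c_T=4\max_{0\le x\le1}\frac{V_T(x)}{H_T(x)^2}. \tag{5}$$
At $x=1$ both ratios equal $1$, so $c(\alpha)\ge4$.

**Lemma 2.** *Fix $\alpha\in[0,\infty)$.*

*(a) The functions $y_t,q_t,f_t$ are nonincreasing, and $q_tf_t>0$ on $[0,1)$. Also $y_t(0)\ge t$. For $x>0$ and $t\ge1$,*
$$f_t\le1/x,\qquad y_t\le1/x,\qquad q_t\le(1-x)^t,\qquad\nu_t\le t(1-x)^{t-1}/x.$$

*(b) We have $\nu_t\ge q_ty_t$. For $T\ge2$, we have $H_T\ge1/G_2$ and $V_T\le1+H_T$.*

*(c) $H_T(0)\to\infty$ as $T\to\infty$.*

*(d) $H_T\to H$ and $V_T\to V$ uniformly on each $[\delta,1]$ with $\delta>0$, and $c_T\to c(\alpha)$.*

*Proof.* (a) Monotonicity and positivity follow by induction. Since $f_t$ is a nonincreasing probability density, $f_t(0)\ge1$, $F_t\ge x$ and $f_t\le F_t/x$. Together with $q_t(0)=1$, these give the bounds on $y_t(0)$, $q_t$ and $f_t$. They also give $q_tf_t\le(q_t-q_{t+1})/x$, which sums to $y_t\le1/x$. The last bound follows from
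$$\nu_t=\sum_{k<t}f_k\prod_{l<t,\ l\ne k}(1-F_l).$$

(b) The first inequality follows by induction. It implies $q_t\le\nu_t$ for $t\ge1$, and hence $V_T\le1+H_T$ because $G_t\ge1$. Finally, $H_T\ge H_2=1/G_2$.

(c) At $x=0$ we have $q_t=1$ and $\nu_t=y_t$. For $t\ge1$, put $\rho_t=f_t(0)/y_t(0)$ and $r_t=y_t(0)^2/G_t(0)$. Then
$$H(0)=\sum_{t\ge1}\frac{r_t\rho_t}{1+\alpha\rho_t},\qquad\frac{r_{t+1}}{r_t}=\frac{(1+\rho_t)^2}{1+\alpha\rho_t}. \tag{6}$$
If $\alpha\le2$, then $r_t\ge r_1=1$. Also $\sum_t\rho_t=\infty$, since $\prod_{k=1}^{t-1}(1+\rho_k)=y_t(0)\to\infty$. So the series diverges.

Now let $\alpha>2$. Define $z_2(x)=2-x$ and $z_{t+1}=z_t+z_t^\alpha/Z_t$, with the same constants $Z_t$ as before. By induction, for $t\ge2$,
$$y_t\le z_t,\qquad z_t(0)=y_t(0),\qquad -z_t'(0)=G_t(0)/(1+\alpha).$$
The function $z_2^{1-\alpha}$ is convex. Moreover, $z_{t+1}^{1-\alpha}$ is obtained from $z_t^{1-\alpha}$ by the increasing convex map $w\mapsto w^\alpha/(w+1/Z_t)^{\alpha-1}$. Hence every $z_t^{1-\alpha}$ is convex and lies above its tangent at $0$. With $\kappa_t=-z_t'(0)/z_t(0)$, this gives
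$$Z_t\le\int_0^1z_t^\alpha\le y_t(0)^\alpha\int_0^\infty\big(1+(\alpha-1)\kappa_tx\big)^{-\alpha/(\alpha-1)}dx=\frac{y_t(0)^\alpha}{\kappa_t}.$$
Thus $f_t(0)\ge\kappa_t$, which is equivalent to $r_t\rho_t\ge1/(1+\alpha)$.

If $\rho_t\le\alpha$ infinitely often, then infinitely many terms of the series in (6) are at least $1/((1+\alpha)(1+\alpha^2))$. Otherwise $r_t$ is eventually nondecreasing, and the terms are eventually at least $r_t\alpha/(1+\alpha^2)$. The series diverges in both cases.

(d) Uniform convergence follows from (a). By (c) and continuity, there are $T_0$ and $\delta>0$ with $H_{T_0}\ge2$ on $[0,\delta]$. By (b), $V_T/H_T^2\le3/4$ there for all $T\ge T_0$, and likewise $V/H^2\le3/4$ on $(0,\delta]$. Since the ratios equal $1$ at $x=1$, both suprema in (5) can be restricted to $[\delta,1]$. On that interval the ratios converge uniformly. ∎

Note that $Z_2=\int_0^1(2-x)^\alpha dx=(2^{\alpha+1}-1)/(\alpha+1)$ increases with $\alpha$. So the equation $(1+2\alpha)Z_2=4$, that is,
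$$(1+2\alpha)(2^{\alpha+1}-1)=4(\alpha+1),$$
has a unique nonnegative root $\alpha_*\approx0.894$.

**Theorem 2.** *The constant in (5) has the following properties.*

*(a) $c(\alpha)=4$ for $0\le\alpha\le\alpha_*$, and $c(\alpha)>4$ for $\alpha>\alpha_*$.*

*(b) $c(1)\le4.2$.*

*(c) $c(\alpha)\le4(1+\alpha)(2+\alpha)$, and $c(\alpha)/\alpha^2\to4$ as $\alpha\to\infty$.*

*Proof.* Put $\varepsilon=1-x$ and $k=2/Z_2$. By Lemma 2(a), as $\varepsilon\to0$,
$$H=\frac1{G_2}+\frac{2\varepsilon f_2}{G_3}+O(\varepsilon^2)=1+(k-\alpha)\varepsilon+O(\varepsilon^2),\qquad V=1+\varepsilon+O(\varepsilon^2).$$
Hence $V/H^2=1+(1+2\alpha-2k)\varepsilon+O(\varepsilon^2)$. For $\alpha>\alpha_*$ the linear coefficient is positive, so $c(\alpha)>4$.

For the upper bounds in (a) and (b), let $\alpha\le1$ and write $H=(1+w)/G_2$, where $w=G_2\sum_{t\ge2}\nu_tf_t/G_{t+1}$. The inequality $q_t\le\varepsilon\nu_t/2$ holds for $t=2$ and is preserved by the recursion. Therefore $V\le1+(\varepsilon+\varepsilon w/2)/G_2^2$, and
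$$\frac V{H^2}\le\frac{(1+\alpha\varepsilon)^2+\varepsilon+\varepsilon w/2}{(1+w)^2}.$$
The right-hand side decreases in $w\ge0$. Keeping only the first term of $w$ gives
$$w\ge\frac{2\varepsilon}{Z_2(1+\varepsilon)^{-\alpha}+\alpha\varepsilon^2/(1+\varepsilon)}\ge k\varepsilon.$$
The last step uses $Z_2\ge1\ge\varepsilon$ and the concavity bound $(1+\varepsilon)^{-\alpha}\le1-\alpha\varepsilon/(1+\varepsilon)$. Consequently,
$$\frac V{H^2}\le\frac{1+(1+2\alpha)\varepsilon+(\alpha^2+k/2)\varepsilon^2}{1+2k\varepsilon+k^2\varepsilon^2}. \tag{7}$$
Since $k\ge4/3$, we have $\alpha^2+k/2\le k^2$. If $\alpha\le\alpha_*$, then also $1+2\alpha\le2k$, so the right-hand side of (7) is at most $1$. This proves (a). For $\alpha=1$ it equals
$$1+\frac{\varepsilon(3-\varepsilon)}{(3+4\varepsilon)^2}=\frac{21}{20}-\frac{9(2\varepsilon-1)^2}{20(3+4\varepsilon)^2},$$
which proves (b).

For (c), Lemma 2(b) gives $V/H^2\le H^{-2}+H^{-1}\le(1+\alpha)(2+\alpha)$. For the lower bound, fix $x\in(0,1)$ and let $t\ge2$. The function $y_t-y_2$ is nonincreasing, so
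$$y_t(x/2)\ge y_t(x)+x/2\ge(1+x^2/2)\,y_t(x).$$
Since $Z_t\ge(x/2)y_t(x/2)^\alpha$, we get $f_t(x)\le(2/x)(1+x^2/2)^{-\alpha}$. Together with $\sum_t\nu_t(x)\le x^{-3}$, this gives $H(x)\le(1+o(1))/G_2(x)$ as $\alpha\to\infty$. As $V\ge1$, it follows that $\liminf c(\alpha)/\alpha^2\ge4(1-x)^2$. Let $x\to0$. ∎

### 4.3 The Number of Users Needed for Fairness

*Summary.* Lemma 3 writes each gap at a fixed time $T$ as a signal plus noise. Lemma 4 finds the most unfavourable noise among the pairs. Lemma 5 shows that later steps do not reverse a clear gap outside the top ranks. Theorem 3 combines them, using Lemma 1 for the top ranks.

*Take-away.* For $n=100$, the quantity $4n^3\log n$ is about $1.8\cdot10^7$, while the simulations of [1] use $10^4$ users. Although our theorem is asymptotic, it is consistent with the unfairness observed there.

In Lemmas 3–5, $\alpha$ is fixed, $n\to\infty$, and
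$$m\ge n\log^2n,\qquad\beta_n:=\frac m{n^3\log n}\to\beta\in[0,\infty).$$
Put $\sigma=\sqrt{(m/n)\log n}$. Then $m/n^2=\sqrt{\beta_n}\,\sigma$, $\log n=o(\sigma)$ and $\sigma=o(m/n)$. Error terms are bounded by deterministic sequences, uniformly in $i$, and may depend on $T$. Functions of $x$ are evaluated at $i/n$ unless stated otherwise.

**Lemma 3.** *Fix $T\ge2$. W.h.p., for all $t\le T$ and all $i$ for which the quantities are defined,*
$$\begin{gathered}a_i^t=\tfrac mn(y_t+o(1)),\qquad N_i^t=\tfrac mn(\nu_t+o(1)),\qquad Q_i^t=m(q_t+o(1)),\\ p_i^t=\tfrac1n(f_t+o(1)),\qquad K_i^t=\tfrac mn(2q_tf_t+o(1)),\end{gathered} \tag{8}$$
*and*
$$D_i^T=G_T\big(\sqrt\beta\,\sigma H_T+M_i\big)+o(\sigma),\qquad\text{where }M_i=\sum_{t=0}^{T-1}\frac{\xi_i^t}{G_{t+1}}. \tag{9}$$

*Proof.* Given the state at time $t$, we have
$$a_i^{t+1}-a_i^t\sim\mathrm{Bin}(Q_i^t,p_i^t),\qquad Q_i^{t+1}\sim\mathrm{Bin}(Q_i^t,1-P_i^t),$$
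$$K_i^t\sim\mathrm{Bin}(Q_{i+1}^t,p_i^t+p_{i+1}^t),\qquad Y_i^t\sim\mathrm{Bin}(N_{i+1}^t,p_i^t).$$
Also, $N_i^{t+1}$ is the sum of $a_i^{t+1}-a_i^t$ and a $\mathrm{Bin}(N_i^t,1-P_{i-1}^t)$ variable. By (2) and a union bound, w.h.p. each of these $O(n)$ variables is within $O(\sqrt{\mu\log n}+\log n)$ of its conditional mean $\mu$. The same holds for each $X_i^t$ given $K_i^t$.

Now (8) follows by induction on $t$. The estimate for $a^t$ gives the estimate for $p^t$ and $P_i^t=F_t+o(1)$ by Riemann sums (for $t=0$, directly from $p_i^0=1/n$). The conditional means then reproduce the recursions for $y$, $q$ and $\nu$, and the deviations are of smaller order because $m/n\gg\log n$.

The same bounds give $\xi_i^t=O(\sigma)$ and $Y_i^t=\sqrt\beta\,\sigma\nu_tf_t+o(\sigma)$. For $t\ge1$, the mean value theorem gives
$$2s_i^t-1=\frac{(1+a_i^t)^\alpha-(1+a_{i+1}^t)^\alpha}{(1+a_i^t)^\alpha+(1+a_{i+1}^t)^\alpha}=(1+o(1))\frac{\alpha D_i^t}{2(m/n)y_t}.$$
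Since $D_i^1=\xi_i^0$, equation (1) shows inductively that $D_i^t=O(\sigma)$ and
$$D_i^{t+1}=\frac{G_{t+1}}{G_t}D_i^t+\sqrt\beta\,\sigma\nu_tf_t+\xi_i^t+o(\sigma).$$
Dividing by $G_{t+1}$ and summing gives (9). ∎

**Lemma 4.** *Fix $T\ge2$ and $x_0\in(0,1)$. The following hold w.h.p.*

*(a) $M_i\ge-(2+o(1))\,\sigma\sqrt{V_T(i/n)}$ for all $i<n$.*

*(b) $M_i\le-(2-o(1))\,\sigma\sqrt{V_T(x_0)}$ for some $i$ with $|i/n-x_0|\le1/\log n$.*

*Proof.* Fix $\varepsilon\in(0,1)$. We prove the bounds with $2+\varepsilon$ and $2-\varepsilon-o(1)$, which suffices because $\varepsilon$ is arbitrary.

(a) Under (8), $\sum_{t<T}K_i^t/G_{t+1}^2=(2V_T+o(1))m/n$, and $V_T\ge1$. By (3), the probability that (8) holds and $M_i\le-(2+\varepsilon)\sigma\sqrt{V_T}$ is at most $n^{-(1+\varepsilon/2)^2+o(1)}$. Sum over $i$.

(b) In this part, evaluate the functions at $x_0$. For $t<T$, put
$$\ell_t=\frac{(2-\varepsilon)q_tf_t}{G_{t+1}\sqrt{V_T}}>0,\qquad e_t=\frac{\ell_t^2}{4q_tf_t}.$$
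Then $\sum_t\ell_t/G_{t+1}=(2-\varepsilon)\sqrt{V_T}$ and $\sum_te_t=(1-\varepsilon/2)^2<1$. Let $I_0$ be the set of odd $i$ with $|i/n-x_0|\le1/\log n$, and let
$$I_{t+1}=\{i\in I_t:\ \xi_i^t\le-\ell_t\sigma\}.$$
By continuity of the functions $G_t$, any $i\in I_T$ has the required property. It remains to show that $I_T$ is nonempty.

In step $t$, first reveal for each user only which of the blocks $\{1,2\},\{3,4\},\dots$ contains their recommendation. This determines $K_i^t$ for all odd $i$. The corresponding variables $X_i^t$ are conditionally independent binomials, since they involve disjoint sets of users. By (8), w.h.p. the revealed information satisfies $K_i^t=(2q_tf_t+o(1))m/n$ and $s_i^t=1/2+o(1)$ for all $i\in I_0$.

Write $K$ and $s$ for these two parameters. Consider the $\lceil\sqrt K\rceil$ largest integers $j\le Ks-\ell_t\sigma/2$. Since $\sqrt K\ll\sigma\ll K$, Stirling's formula gives, uniformly over these $j$,
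$$\mathbb P(\mathrm{Bin}(K,s)=j)=\Theta(K^{-1/2})\exp\Big(-(1+o(1))\frac{\ell_t^2\sigma^2}{2K}\Big).$$
Summing over $j$ shows that each $i\in I_t$ is retained, independently, with probability at least $n^{-e_t-o(1)}$. We have $|I_0|=n^{1-o(1)}$, so induction and (2) give w.h.p.
$$|I_{t+1}|\ge n^{1-e_0-\dots-e_t-o(1)}\qquad\text{for all }t<T.$$
In particular, $I_T\ne\emptyset$. ∎

**Lemma 5.** *Fix $\delta\in(0,1)$ and $\eta>0$. For every sufficiently large fixed $T$, the following holds w.h.p. Whenever $\delta n\le i<n$ and $|D_i^T|\ge\eta\sigma$, the gap $D_i^t$ is nonzero and has the sign of $D_i^T$ for all $t\ge T$.*

*Proof.* Put $\Gamma=(4/\delta)^\alpha/\delta$. Choose $\zeta\in(0,1/2]$ with $\zeta\le\eta^2/72$ and $4\zeta\Gamma\sqrt\beta<\eta/3$. By Lemma 2(a), for all large $T$ we have $4\Gamma q_T\le\zeta$ and $\nu_T\le\zeta/2$ on $[\delta,1]$. Condition on a state at time $T$ that satisfies the estimates for $a$, $N$ and $Q$ in (8).

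*Late gains are small.* Let $\tau$ be the first time $t\ge T$ at which $a_j^t-a_j^T>\zeta m/n$ for some $j\ge\delta n$. For $T\le t<\tau$, every CC has at least $m/(2n)$ followers. Every $CC_j$ with $j\ge\delta n$ has at most $2m/(\delta n)$, because $y_T\le1/\delta$ on $[\delta,1]$. Thus
$$p_j^t/P_j^t\le(4/\delta)^\alpha/j\le\Gamma/n\qquad(j\ge\delta n,\ T\le t<\tau).$$

A user with $b_u^T>j$ makes a single *$j$-trial*, in the first step in which they are shown one of $CC_1,\dots,CC_j$. The trial succeeds if that creator is $CC_j$. The new followers of $CC_j$ are exactly the users whose $j$-trials succeed.

In each step, reveal who makes a $j$-trial, and then reveal the results one at a time. In steps before $\tau$, each trial succeeds with conditional probability at most $\Gamma/n$. So the gain of $CC_j$ up to time $\tau$ is stochastically dominated by $\mathrm{Bin}(Q_j^T,\Gamma/n)$, whose mean is at most $(\zeta/4+o(1))m/n$. By (2),
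$$\mathbb P(\tau<\infty)\le ne^{-\Omega(m/n)}\to0.$$

*The late quality advantage is small.* The sum $\sum_{t\ge T}Y_i^t$ counts the successful $i$-trials of users whose best followee at the time of the trial is $CC_{i+1}$. If $\tau=\infty$, there are at most $N_{i+1}^T+\zeta m/n\le2\zeta m/n$ such trials. Apply the same domination to the first $\lceil2\zeta m/n\rceil$ such trials before $\tau$. By (2), w.h.p., for all $i\ge\delta n$,
$$0\le\sum_{t\ge T}Y_i^t\le4\zeta\Gamma m/n^2+O(\log n)\le\eta\sigma/3.$$

*The late noise is small.* Every user counted by $K_i^t$ becomes a new follower of $CC_i$ or $CC_{i+1}$. So $\sum_{t\ge T}K_i^t\le2\zeta m/n$ when $\tau=\infty$. By (3), the probability that $\tau=\infty$ and $|\sum_{k=T}^t\xi_i^k|\ge\eta\sigma/3$ for some $t$ is at most $2n^{-\eta^2/(36\zeta)}\le2n^{-2}$. W.h.p. this happens for no $i\ge\delta n$.

Finally, as long as a gap has kept its sign, the feedback terms in (1) are zero or have that sign. The other two terms together move it towards zero by at most $2\eta\sigma/3$. By induction on $t$, a gap of size at least $\eta\sigma$ at time $T$ keeps its sign. ∎

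**Theorem 3 (Main theorem).** *Fix $\alpha\in[0,\infty)$ and $\varepsilon>0$, and let $n\to\infty$ with $m=m(n)$.*

*(a) If $m\ge(c(\alpha)+\varepsilon)\,n^3\log n$, the probability that the outcome is strictly fair tends to $1$.*

*(b) If $n\log^2n\le m\le(c(\alpha)-\varepsilon)\,n^3\log n$, the probability that the outcome is fair tends to $0$.*

*Proof.* By passing to subsequences, we may assume that $\beta_n\to\beta\in[0,\infty]$. Theorem 1 covers the case $\beta=\infty$, so let $\beta<\infty$. Write $c=c(\alpha)$.

(a) Here $\beta>c\ge4$. Put $\eta=(\sqrt\beta-\sqrt c)/2$ and $L=32/\eta$. Choose an integer $T_0>L+1$. Since $y_{T_0}(0)\ge T_0$, there is $\delta\in(0,1)$ with $y_{T_0}\ge L+1$ on $[0,\delta]$. Now fix $T\ge T_0$ so large that Lemma 5 applies and $\sqrt\beta-\sqrt{c_T}>\eta$. The latter is possible by Lemma 2(d).

By (5), $2\sqrt{V_T}\le\sqrt{c_T}\,H_T$, and by Lemma 2(b), $G_TH_T\ge1$. Hence (9) and Lemma 4(a) give, w.h.p. and for every $i<n$,
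$$D_i^T\ge\sigma G_TH_T\big(\sqrt\beta-\sqrt{c_T}\big)-o(\sigma)\ge\eta\sigma.$$
By Lemma 5, w.h.p. all gaps with $i\ge\delta n$ stay positive.

It remains to treat $i<\delta n$. On $[0,\delta]$, the function $q_T$ is bounded away from zero and $\nu_T/q_T\ge y_T\ge L+1$. So (8) gives $N_{i+1}^T\ge(L/n)Q_{i+1}^T$. Apply Lemma 1 with $d=\eta\sigma$ and $\theta=L/n$. For large $n$, each such gap fails to stay positive with probability at most
$$3e^{-\sigma/n}=3n^{-\sqrt{\beta_n}}\le3n^{-2}.$$
A union bound completes the proof of (a).

(b) Here $\beta<c$. The functions $H$ and $V$ are continuous on $(0,1]$ by Lemma 2(d). So there is $x_0\in(0,1)$ with
$$2\eta:=2\sqrt{V(x_0)}-\sqrt\beta\,H(x_0)>0.$$
Fix $T$ so large that $2\sqrt{V_T(x_0)}-\sqrt\beta\,H_T(x_0)>\eta$ and Lemma 5 applies with $\delta=x_0/2$. By (9), Lemma 4(b) and $G_T\ge1$, w.h.p. some $i\ge\delta n$ has $D_i^T\le-\eta\sigma$. By Lemma 5, w.h.p. this gap stays negative, so the outcome is not fair. ∎

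## 5 Conclusion

We strengthened the guarantee of [1] for exploratory recommendations, from fairness for the best CC to fairness for all CCs with high probability, and determined how many users this takes. For fixed $\alpha\ge0$, $n\to\infty$ and $m\ge n\log^2n$, the threshold is $c(\alpha)n^3\log n$. The constant is $4$ for UR and for every exponent up to $\alpha_*$, and it lies in $(4,4.2]$ for PA. For a fixed number $n\ge4$ of CCs, unfair outcomes keep a nonvanishing probability only when $\alpha$ is of order $\sqrt m$ or larger.

Our results assume that users agree on quality and that the network starts empty. They leave open a closed form for $c(\alpha)$ when $\alpha>\alpha_*$, the behaviour inside the threshold window, and the negative exponents considered in [7].
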